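\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Simultaneous confidence intervals of asymptotically minimum volume\\ based on doubly type-II censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Explicit simultaneous confidence intervals (SCIs) are constructed for all pairwise differences of the means of $k$ two-parameter exponential populations under double censoring. Their coverage is at least nominal for every $k$, all sample sizes and all values of the unknown scales. We also determine the smallest volume that any SCIs can have when $k$ grows and the samples stay small. The proposed SCIs attain it, per interval, with the exact constant if the scales have a light-tailed distribution, and up to a constant if the tail is polynomial. For bounded scales the optimal length is of order $\log k$. Studentized bootstrap and fiducial SCIs need length of order $k^{1/m}$, where $m+1$ lifetimes are observed in each sample. The results extend to normal means with unequal variances.
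\end{abstract}

\section{Introduction}
Lifetimes with a guarantee period and a constant failure rate afterwards follow a two-parameter exponential law. Consider $k\ge2$ such populations, with densities
\[
f_i(x)=\sigma_i^{-1}\exp\{-(x-\mu_i)/\sigma_i\},\qquad x>\mu_i,
\]
where $\mu_i\in\mathbb R$ and $\sigma_i>0$ are unknown. The means are $\theta_i=\mu_i+\sigma_i$, and we want SCIs for all the differences $\theta_i-\theta_l$.

Much work has been done on comparing exponential populations with unequal scales. Wu et al.\ \cite{wu} gave one-stage comparisons of location parameters with a control. Kharrati-Kopaei et al.\ \cite{kk} treated successive differences of locations by fiducial methods. Li et al.\ \cite{li} introduced parametric bootstrap SCIs for differences of means, and Malekzadeh and Kharrati-Kopaei \cite{mk} considered quantiles under progressive censoring. Patra and Patra \cite{pp} proposed bootstrap and fiducial SCIs for the means under double censoring, studentized by the sum or by the maximum of two estimated variances. Their coverage results are for fixed $k$ and large samples. They compare the methods by simulating the coverage and the volume, which is the product of the lengths of all the intervals.

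Sharing information between scale estimates has been studied mainly for normal data. Cox \cite{cox} put a prior on the variances alone, and Smyth \cite{smyth} estimated such a prior to obtain moderated $t$-tests. Ignatiadis and Sen \cite{is} estimated it nonparametrically and proved asymptotic control of the false discovery rate. Ignatiadis and Roquain \cite{ir} obtained finite-sample control of that rate. Westfall et al.\ \cite{wkf} controlled the familywise error of tests by weights computed from sums of squares about the null values. Yu and Hoff \cite{yh} used the other samples to shorten each interval while keeping its individual coverage exact.

These works leave open the question behind the comparisons in \cite{pp}: how small can the volume be if simultaneous coverage is guaranteed, and which SCIs achieve it? We answer this question for many small samples, where not knowing the scales matters most.

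From the $i$-th population, $n_i$ items are tested and the order statistics $X_{i,r_i}\le\dots\le X_{i,s_i}$ are observed, where $1\le r_i<s_i\le n_i$. The samples are independent. Put
\[
m_i=s_i-r_i,\quad N_i=n_i-r_i+1,\quad X_i=X_{i,r_i},\quad V_i=\sum_{j=r_i+1}^{s_i}(n_i-j+1)(X_{i,j}-X_{i,j-1}).
\]
The pair $(X_i,V_i)$ is sufficient, and
\[
W_i:=X_i-\theta_i=\sigma_i(Z_i-1),\qquad V_i=\sigma_iG_i .
\]
Here $Z_i$ is the $r_i$-th order statistic of $n_i$ standard exponential variables, and $G_i\sim\mathrm{Gamma}(m_i,1)$ is independent of $Z_i$. Now $Z_i>z$ means that at least $N_i$ of the $n_i$ variables exceed $z$. Hence, for $x\ge0$,
\begin{equation}\label{tail}
e^{-N_i}e^{-N_ix/\sigma_i}\le \Pp(W_i>x)\le Ke^{-N_ix/\sigma_i},\qquad K=\max\Big\{1,\ \max_l\binom{n_l}{N_l}e^{-N_l}\Big\}.
\end{equation}
If $(n_i,r_i,s_i)$ does not depend on $i$, we speak of a common design and write $n,r,s,m,N$.

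Our main contribution is a procedure with coverage at least $1-\alpha$ for all designs and all parameter values, together with a proof of its optimality. Fix a common design, let $k\to\infty$, and let the scales be drawn from a distribution $H$ which the procedure does not know. The smallest possible geometric mean of the $\binom k2$ lengths is then given by an explicit transform of $H$. Three cases are shown below.
\begin{center}
\begin{tabular}{lll}
\hline
Distribution of the scales & Optimal length & Attained by our SCIs\\ \hline
bounded, with upper endpoint $\bar\sigma$ & $\sim 2\bar\sigma(\log k)/N$ & with the exact constant\\
gamma, with scale $\tau$ & $\sim\tau(\log k)^2/(2N)$ & with the exact constant\\
tail of order $x^{-\beta}$ & $\asymp k^{1/(m+\beta)}$ & up to a constant\\ \hline
\end{tabular}
\end{center}
The lower bounds hold even for procedures that know $H$. In contrast, SCIs of the studentized forms in \cite{li,pp} need length of order $k^{1/m}$, however their critical value is chosen.

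Section \ref{II} constructs the SCIs and proves finite-sample bounds for their coverage and length. Section \ref{III} determines the minimum volume and treats the bootstrap and fiducial SCIs. Section \ref{IV} deals with normal populations. Auxiliary lemmas are proved in the Appendix. Unnumbered constants $C$ in proofs may change from line to line.

\section{Pooled SCIs based on the least concave majorant}\label{II}
A studentized interval must allow for $V_i$ being unusually small compared with $\sigma_i$. This is a serious risk only if many populations have a large scale, and such populations would show themselves among the other $V_j$. In this section we turn this observation into an inequality, and then into SCIs.

\subsection{Pooled bounds for the scale parameters}
Suppose first that all $m_i$ equal $m$. Then $U_i=V_i^m$ has the decreasing density
\begin{equation}\label{dens}
p_i(u)=\frac{\exp(-u^{1/m}/\sigma_i)}{\Gamma(m+1)\sigma_i^m},\qquad u>0 .
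\end{equation}
For a finite set $S\subset(0,\infty)$, let $F_S(u)$ be the number of its points in $(0,u]$. Let $g_S$ be the left derivative of the least concave majorant of $F_S$ on $[0,\infty)$. This is the estimator of Grenander \cite{gren}, scaled so that $\int g_S=|S|$. For $\lambda>0$ let $M_S(\lambda)=\max_{u\ge0}\{F_S(u)-\lambda u\}$, and define
\begin{align*}
a_S(\lambda)&=\max\{u\ge0: F_S(u)-\lambda u=M_S(\lambda)\},\\
b_S(\lambda)&=\max\{u\ge0: F_S(u)-\lambda u\ge M_S(\lambda)-1\},\qquad b_S(0)=\infty .
\end{align*}
We write $F_i,g_i,a_i,b_i$ when $S=\{U_j:j\ne i\}$, and $g,a$ when $S=\{U_1,\dots,U_k\}$. For $0<\gamma\le1$ define
\begin{equation}\label{D}
D_i(\gamma)=b_i\big(\gamma\, g_i(U_i)\big)^{1/m}-V_i .
\end{equation}
By Lemma \ref{A1}(i) and (ii), $0\le D_i(\gamma)\le\infty$. Roughly, $D_i(\gamma)$ is the distance one must move from $V_i$ for the estimated density to fall by the factor $\gamma$. This use of a ratio of marginal densities is in the spirit of Robbins \cite{rob}. If the $m_i$ are unequal, we compute $D_i(\gamma)$ from the populations $j$ with $m_j=m_i$.

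\begin{theorem}\label{T1}
For all $\sigma_1,\dots,\sigma_k>0$ and $0<\gamma\le1$,
\[
\sum_{i=1}^k\E\exp\{-D_i(\gamma)/\sigma_i\}\le k\gamma .
\]
\end{theorem}

Thus $D_i(\gamma)$ can replace the unknown quantity $\sigma_i\log(1/\gamma)$ in a Bonferroni bound, with no correction to the level.

\begin{proof}
It suffices to treat equal $m_i$ and to add over the classes. The $U_i$ are almost surely distinct. Condition on $\{U_j:j\neq i\}$ and integrate over $U_i$. By \eqref{dens} and \eqref{D},
\begin{equation}\label{int}
\E\exp\{-D_i(\gamma)/\sigma_i\}=\int_0^\infty \E\,p_i\big(b_i(\gamma g_i(u))\big)\,du,
\end{equation}
where $p_i(\infty)=0$. Fix $u>0$ and put $\lambda_i=\gamma g_i(u)$ and $\lambda=\gamma g(u)$. Then $\lambda_i$ does not depend on $U_i$, and $\lambda_i\le\lambda$ by Lemma \ref{A1}(iii). Consider the event
\[
\mathcal E_i=\{\lambda_i>0,\ U_i=a(\lambda_i)\}.
\]
Let the other $U_j$ be given, with $\lambda_i>0$. By Lemma \ref{A1}(iv), the values of $U_i$ in $(0,b_i(\lambda_i))$ for which $\mathcal E_i$ occurs have Lebesgue measure at least $1/\lambda_i$. Since $p_i$ is decreasing, the conditional probability of $\mathcal E_i$ is at least $p_i(b_i(\lambda_i))/\lambda_i$. Hence
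\begin{equation}\label{charge}
\E\,p_i(b_i(\lambda_i))\le \E(\lambda_i\mathbf 1_{\mathcal E_i})\le\E(\lambda\mathbf 1_{\mathcal E_i}).
\end{equation}

We claim that $\mathcal E_i$ implies $U_i=a(\lambda)$. On $\mathcal E_i$ we have $0<\lambda_i\le\lambda\le g(u)$, so Lemma \ref{A1}(i) and (ii) give
\begin{equation}\label{chain}
U_i=a(\lambda_i)\ge a(\lambda)\ge a(g(u))\ge u .
\end{equation}
If $U_i=a(g(u))$, the claim follows from \eqref{chain}. If $U_i>a(g(u))$, then $a_i(g(u))=a(g(u))\ge u$ by Lemma \ref{A1}(iii). So $g_i(u)\ge g(u)$ and $\lambda_i=\lambda$, and the claim follows again.

Since $\lambda$ does not depend on $i$, the events $\mathcal E_i$ are disjoint. The sum of \eqref{charge} over $i$ is therefore at most $\gamma\,\E g(u)$. Integrating over $u$, and using \eqref{int} and $\int g=k$, completes the proof.
\end{proof}

\subsection{Pooled SCIs for the differences of means}
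Let $c_i^-$ and $c_i^+$ be the quantiles of orders $\alpha/(4k)$ and $1-\alpha/(4k)$ of the pivot $W_i/V_i=(Z_i-1)/G_i$. Define
\begin{equation}\label{AB}
A_i=\min\Big\{c_i^+V_i,\ \frac1{N_i}D_i\Big(\frac{\alpha}{4Kk}\Big)\Big\},\qquad
B_i=\min\Big\{-c_i^-V_i,\ \min_{j=1,2,\dots}\frac1jD_i\Big(\frac{\alpha}{4\cdot 6^jk}\Big)\Big\}.
\end{equation}
The minimum over $j$ exists because $b_i(\lambda)\ge1/\lambda$, by Lemma \ref{A1}(iv). The pooled SCIs for $\theta_i-\theta_l$ are
\begin{equation}\label{SCI}
I_{il}=[\,X_i-X_l-A_i-B_l,\ \ X_i-X_l+B_i+A_l\,],\qquad i\ne l .
\end{equation}
An interval with reversed endpoints is empty. For a fixed common design and large $k$ this cannot happen, since then $c_i^-<0<c_i^+$.

\medskip\noindent\textbf{Computational Procedure:}
\begin{itemize}
\item[(i)] Compute $X_i$, $V_i$ and $U_i=V_i^{m_i}$ for each sample.
\item[(ii)] For each $i$, form the counting function $F_i$ of the other $U_j$ with $m_j=m_i$. Find the slope $g_i(U_i)$ of its least concave majorant.
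\item[(iii)] For each level $\gamma$ in \eqref{AB}, take the upper support line of $F_i$ with slope $\gamma g_i(U_i)$ and lower it by one. Its last intersection with $F_i$ is $b_i(\gamma g_i(U_i))$, which gives $D_i(\gamma)$.
\item[(iv)] Compute $A_i$ and $B_i$, and report \eqref{SCI}.
\end{itemize}

\begin{theorem}\label{T2}
For every $k$, all designs and all values of the $\mu_i$ and $\sigma_i$,
\[
\Pp(\theta_i-\theta_l\in I_{il}\ \text{ for all } i\ne l)\ge1-\alpha .
\]
\end{theorem}
\begin{proof}
All the intervals cover if $-B_i\le W_i\le A_i$ for every $i$. The events $W_i\notin[c_i^-V_i,c_i^+V_i]$ have total probability $\alpha/2$. Since $W_i$ is independent of $(V_1,\dots,V_k)$, \eqref{tail} and Theorem \ref{T1} give
\[
\sum_i\Pp\Big(W_i>\frac1{N_i}D_i\Big(\frac{\alpha}{4Kk}\Big)\Big)\le\frac\alpha4 .
\]
Finally, $W_i>-\sigma_i$, so $\mathbf 1\{W_i<-d/j\}\le e^{j-d/\sigma_i}$ for all $d\geq0$. By Theorem \ref{T1}, the remaining events have total probability at most $(\alpha/4)\sum_{j\ge1}(e/6)^j<\alpha/4$.
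\end{proof}

The length of a nonempty $I_{il}$ is $(A_i+B_i)+(A_l+B_l)$. The next theorem bounds these terms for all $k$ and $n$. The bound has the form that Bernstein's inequality gives when the scales are known. Below we put $\rho_i=k/g_i(U_i)\in(0,\infty]$. Since $b_i$ is nonincreasing, for a common design and every integer $j\ge1$,
\begin{equation}\label{arm}
\rho_i\le y\quad\Longrightarrow\quad A_i+B_i\le\Big(\frac1N+\frac1j\Big)\,b_i\Big(\frac{\alpha}{4K6^jy}\Big)^{1/m}.
\end{equation}

\begin{theorem}\label{T3}
Let $0<\eps<1$, and consider a common design with $n\le\kappa m$. There is a constant $C$ depending only on $(\alpha,\eps,\kappa)$ such that, for all $k\geq 2$ and all parameter values, with probability at least $1-\eps$,
\[
A_i+B_i\le\Big(\max_l\sigma_l\Big)\bigg\{(1+\eps)\frac{\log k}{N}+C\sqrt{\frac{\log k}{n}}\bigg\}
\]
for all but at most $1+\eps k$ indices $i$.
\end{theorem}
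\begin{proof}
By scale equivariance we may take $\max_l\sigma_l=1$. Put $v=4m/\eps^2$. Two applications of Markov's inequality show that, with probability at least $1-\eps/2$, at most $\eps k/2$ of the $V_i$ exceed $v$. By Lemma \ref{A2}(i), all but $1+\eps k$ indices then satisfy $V_i\le v$ and $\rho_i\le y:=2v^m/\eps$. We consider only these indices.

Take $j=m\lceil\kappa/\eps\rceil$ and $\lambda=\alpha/(4K6^jy)$. Then $1/j\le\eps/N$. Also $1/\lambda\le(C_1m)^m$, because $K\le2^{\kappa m}$. For $u^{1/m}\ge m$, the density \eqref{dens} increases with $\sigma_i\in(0,1]$. As $m!\ge(m/e)^m$, there is $C_2\geq1$ such that
\[
\sum_lp_l(u)\le k\exp(-u^{1/m})/m!\le\lambda/4\qquad\text{for } u^{1/m}\ge\log k+C_2m .
\]
By Lemma \ref{A2}(ii), $\max_ib_i(\lambda)^{1/m}\le\log k+C_3m$ with probability at least $1-\eps/2$. Since $m<N$, \eqref{arm} gives $A_i+B_i\le(1+\eps)(\log k)/N+2C_3$. Put $x=\log(16k/\alpha)$. If $x>m/16$, then $(\log k)/n$ is bounded away from zero and the proof is complete.

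Let $x\le m/16$. We have $Z_i\overset{d}{=}\sum_{\nu=N}^nE_\nu/\nu$ with independent standard exponential $E_\nu$. So $\E Z_i\le\kappa$ and $\mathrm{Var}(Z_i)\le1/m$. By Bernstein's inequality, both $|Z_i-\E Z_i|$ and $|G_i/m-1|$ are at most $\sqrt{2x/m}+x/m\le2\sqrt{x/m}\le1/2$, except with probability $4e^{-x}=\alpha/(4k)$. Hence $c_i^+-c_i^-\le Cm^{-1}\sqrt{x/m}$, and $A_i+B_i\le(c_i^+-c_i^-)v\le C\sqrt{(\log k)/n}$.
\end{proof}

\section{SCIs of asymptotically minimum volume}\label{III}
In this section the design is common and fixed, and $k\to\infty$. For any SCIs with lengths $L_{il}$, let
\[
\bar L=\Big(\prod_{i<l}L_{il}\Big)^{1/\binom k2}
\]
be the volume per interval. Under $\Pp_{\theta,H}$, the means $\theta=(\theta_1,\dots,\theta_k)$ are fixed and the scales are drawn independently from a distribution $H$ on $(0,\infty)$. This model is used only to measure length; Theorem \ref{T2} does not depend on it. Define
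\[
\psi(v)=\int\frac{e^{-v/\sigma}}{\Gamma(m+1)\sigma^m}\,H(d\sigma),\qquad t(y)=\inf\{v>0:\psi(v)\le1/y\},\qquad\Lambda(y)=\frac{2t(y)}N .
\]
The $U_i$ are now independent with the decreasing density $\psi(u^{1/m})$. So $v^m\psi(v)\le1$ for all $v$, and $v^m\psi(v)\to0$ as $v\to\infty$. It follows that $t(y)\le y^{1/m}$ and $t(y)=o(y^{1/m})$. Also $t(y)\uparrow\infty$. For the statements about $\bar L$ we assume
\begin{equation}\label{H}
\int(\sigma^\eta+\sigma^{-\eta})H(d\sigma)<\infty\ \text{ for some }\eta\in(0,\tfrac12),\qquad\limsup_{y\to\infty}\frac{t(2y)}{t(y)}<\infty .
\end{equation}

\subsection{Volume of the pooled SCIs}
\begin{theorem}\label{T4}
For every $H$ and $\eps\in(0,1)$ there is $C_0<\infty$ such that the pooled SCIs satisfy the following with $\Pp_{\theta,H}$-probability tending to one, uniformly in $\theta$.
\begin{itemize}
\item[(a)] $L_{il}\le(1+\eps)\Lambda(C_0k)$ for all but a proportion $\eps$ of the pairs.
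\item[(b)] If \eqref{H} holds, then $\bar L\le(1+\eps)\Lambda(C_0k)$.
\end{itemize}
\end{theorem}
\begin{proof}
The lengths do not depend on $\theta$. Choose integers $R_k\to\infty$ such that $\zeta_k=4R_k/t(k)^m\to0$. For $\nu=0,1,\dots$, apply Lemma \ref{A2}(ii) with $\lambda=2^{-\nu}$, $x=t(4k2^\nu)^m$ and $R=R_k2^\nu$. The failure probabilities add to at most $12(2/3)^{R_k}$. Any $y\ge1$ has a $\nu$ with $y\le2^\nu<2y$. So, with probability tending to one,
\[
\max_ib_i(1/y)^{1/m}\le\Phi_k(y):=t(8ky)(1+\zeta_ky^2)^{1/m}\qquad\text{for all }y\ge1 .
\]
We work on this event. Fix an integer $j\ge2N/\eps$ and put $C_1=4K6^j/\alpha$. By \eqref{arm}, for $y\geq1$,
\begin{equation}\label{up1}
\rho_i\le y\quad\Longrightarrow\quad A_i+B_i\le d_k(y):=(1+\eps/2)\,\Phi_k(C_1y)/N .
\end{equation}
Let $i^*$ be the index of the largest $U_i$, so that $\rho_{i^*}=\infty$. Lemma \ref{A2}(i) with $z=\sqrt y$ gives
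\begin{equation}\label{up2}
\frac1k\#\{i\ne i^*:\rho_i>y\}\le\frac1{\sqrt y}+\frac1k\#\{i:U_i^2>y\}.
\end{equation}
Fix $Y\ge1$ and put $C_0=8C_1Y$. Then $2d_k(Y)\sim(1+\eps/2)\Lambda(C_0k)$. If $Y$ is large, the right side of \eqref{up2} at $y=Y$ converges in probability to a number below $\eps/4$. Together with \eqref{up1}, this proves (a).

For (b), put $\xi_i=\log^+\{(A_i+B_i)/d_k(Y)\}$. Then $L_{il}\le2d_k(Y)e^{\xi_i+\xi_l}$, so
\[
\log\bar L\le\log\{2d_k(Y)\}+\frac2k\sum_i\xi_i .
\]
By \eqref{H}, there is $C$ independent of $Y$ such that $d_k(zY)\le(ez)^Cd_k(Y)$ for all $z\ge1$ and all large $k$. Thus $\xi_i\le C\log^+(e\rho_i/Y)$. Integrating \eqref{up2} against $dy/y$ over $y>Y/e$, we obtain
\[
\frac1k\sum_{i\ne i^*}\xi_i\le C\Big\{2\sqrt{e/Y}+\frac1k\sum_i\log^+(eU_i^2/Y)\Big\}.
\]
By the law of large numbers the right side has a limit, and this limit tends to zero as $Y\to\infty$. Finally, $A_{i^*}+B_{i^*}\le(c_1^+-c_1^-)\max_iV_i$. The pivot and $V_i$ have finite absolute moments of order $\eta$, so $\xi_{i^*}=O_P(\log k)$. Taking $Y$ large proves (b).
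\end{proof}

\subsection{Volume of arbitrary SCIs}
We now allow any rule that assigns an interval to each pair. It may be randomized and may depend on $H$.

\begin{theorem}\label{T5}
For every $H$ and $\eps\in(0,1)$ there are $c_0>0$ and $k_0$ with the following property. For every $k\ge k_0$ and every rule there is a $\theta$ such that, outside an event of $\Pp_{\theta,H}$-probability at most $\eps$, simultaneous coverage implies (a) and (b).
\begin{itemize}
\item[(a)] $L_{il}\ge(1-\eps)\Lambda(c_0k)$ for all but a proportion $\eps$ of the pairs.
\item[(b)] If \eqref{H} holds, then $\bar L\ge(1-\eps)\Lambda(c_0k)$.
\end{itemize}
\end{theorem}
\begin{proof}
By sufficiency, the rule is a randomized function of the vectors $X$ and $V$. Write its intervals as $[X_i-X_l-h_{il},\,X_i-X_l+h_{li}]$. Coverage means that $W_i-W_l\le h_{il}$ for all ordered pairs, and $L_{il}=h_{il}+h_{li}$.

Let $\theta$ be uniform on $[-M,M]^k$ and independent of $(\sigma,Z,G)$. Since $X=\theta+W$, the total variation distance between the laws of $(X,\sigma,Z,G)$ and $(\theta,\sigma,Z,G)$ tends to zero as $M\to\infty$, for fixed $k$. It is therefore enough to bound the exceptional probability by $\eps/2$ in a model where $X$ is independent of $(\sigma,Z,G)$, uniformly over rules and laws of $X$. We work in this model. Let $\mathcal F$ be generated by $X$, $V$ and the randomization. Given $\mathcal F$, the $h_{il}$ are constants and the $W_i$ are independent.

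The function $\psi$ is log-convex, so $\psi(v+d)/\psi(v)$ is nondecreasing in $v$ for $d\geq0$. We use \eqref{tail}, then replace $V_i$ by $\min(V_i,1)$ and use $\psi(v)\le v^{-m}$. For $x\ge0$ this gives
\begin{equation}\label{post}
\Pp(W_i>x\mid\mathcal F)\ge e^{-N}\frac{\psi(V_i+Nx)}{\psi(V_i)}\ge e^{-N}\psi(1+Nx)\min(U_i,1).
\end{equation}
Let $k$ be so large that $t(k^{1/4})\ge2$ and $k^{-1/2}\le\Pp(Z_1\le1)$. For $1\le y\le k^{1/4}$ put
\[
x_y=\{t(k/y^3)-1\}/N,\qquad\pi=e^{-N}y^2/k .
\]
Call $i$ high if $W_i>x_y$, and low if $W_i\le0$. If $U_i\ge1/y$, each of these events has conditional probability at least $\pi$. Let $\Gamma_y$ be the set of ordered pairs $(i,l)$, $i\neq l$, with $U_i,U_l\ge1/y$ and $h_{il}\le x_y$. Coverage fails if some $(i,l)\in\Gamma_y$ has $i$ high and $l$ low.

Suppose that $|\Gamma_y|\ge k^2/y$. By averaging over all sets $I$ of indices, we find one for which at least $k^2/(4y)$ pairs of $\Gamma_y$ have $i\in I$ and $l\notin I$. Then at least $k/(8y)$ members of $I$ have at least $k/(8y)$ partners outside $I$ each. Except with conditional probability $e^{-\pi k/(8y)}$, one of these members is high. Given $(W_i)_{i\in I}$, the first such member has a low partner, except with the same probability. Hence
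\[
\Pp(\text{coverage}\mid\mathcal F)\le2\exp(-e^{-N}y/8)\qquad\text{on }\{|\Gamma_y|\ge k^2/y\}.
\]

Fix $Y\ge1$ and put $y_\nu=2^\nu Y$ for $0\le\nu\le\nu^*$, where $\nu^*$ is the last index with $y_\nu\le k^{1/4}$. Outside an event of probability at most $2\exp(-e^{-N}Y/8)$, coverage implies $|\Gamma_y|<k^2/y$ for all $y=y_\nu$. For each such $y$, the proportion of pairs with $L_{il}\le2x_y$ is then at most
\[
f(y)=\frac4y+\frac4k\#\{i:U_i<1/y\}.
\]
Taking $y=Y$ large and $c_0=Y^{-3}$ proves (a), since $2x_Y\sim\Lambda(c_0k)$.

For (b) we must also exclude a few extremely short intervals. The density of $Z_i$ is at most $n$. So, given $\mathcal F$ and $\sigma$, each $W_i-W_l$ has density at most $n/\min_j\sigma_j$. The probability that the shortest interval covers and is shorter than $\min_j\sigma_j/k$ is therefore at most $n/k$. By \eqref{H}, $\min_j\sigma_j\ge k^{-2/\eta}$ with probability tending to one. Also $x_Y\le k^{1/m}$. So, outside an event of vanishing probability, coverage implies $\log^+(2x_Y/L_{il})\le C\log k$ for every pair.

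By \eqref{H} again, $x_{y_\nu}/x_{y_{\nu+1}}$ is bounded for large $k$ by a constant independent of $\nu$ and $Y$. Sort the lengths according to the thresholds $2x_{y_\nu}$. Outside the events already excluded, coverage implies
\[
\log\frac{2x_Y}{\bar L}\le C\sum_{\nu=0}^{\nu^*}f(y_\nu)+Cf(y_{\nu^*})\log k .
\]
Since $\E V_1^{-\eta}<\infty$, we have $\E f(y)\le Cy^{-\eta/m}$. The right side thus has expectation at most $CY^{-\eta/m}+o(1)$. Markov's inequality with $Y$ large proves (b).
\end{proof}

Parts (a) of Theorems \ref{T4} and \ref{T5} need no assumption on $H$. They show that the pooled SCIs are optimal up to replacing $k$ by a constant multiple of $k$. For light tails this replacement has no first-order effect.

To state this, let $\alpha<1/2$ and $\bar H(x)=H((x,\infty))$. Let $\ell_k$ be the minimax median volume per interval when $H$ is known. That is, $\ell_k$ is the infimum of the numbers $\ell$ for which some rule satisfies
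\[
\Pp_{\theta,H}(\text{coverage})\ge1-\alpha\quad\text{and}\quad\Pp_{\theta,H}(\bar L\le\ell)\ge1/2\qquad\text{for all }\theta .
\]

\begin{theorem}\label{T6}
Suppose that $\int\sigma^{-\eta}H(d\sigma)<\infty$ for some $\eta>0$.
\begin{itemize}
\item[(i)] If $H$ has bounded support, or $\bar H(2x)/\bar H(x)\to0$ as $x\to\infty$, then
\[
\ell_k\sim2t(k)/N,
\]
and the pooled SCIs satisfy $\bar L\le(1+o_P(1))\,\ell_k$.
\item[(ii)] If $\bar H(x)\asymp x^{-\beta}$ as $x\to\infty$, where $\beta>0$, then $\ell_k\asymp k^{1/(m+\beta)}$, and the pooled SCIs satisfy $\bar L=O_P(\ell_k)$.
\end{itemize}
\end{theorem}
\begin{proof}
In both cases $H$ has a finite moment of some positive order, so \eqref{H} holds by Lemma \ref{A3}. Let $\eps<1/2-\alpha$. By Theorem \ref{T5}, a rule with the required coverage has $\Pp_{\theta,H}\{\bar L<(1-\eps)\Lambda(c_0k)\}\le\alpha+\eps<1/2$ for some $\theta$. Together with Theorems \ref{T2} and \ref{T4}, this gives
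\[
(1-\eps)\Lambda(c_0k)\le\ell_k\le(1+\eps)\Lambda(C_0k)
\]
for large $k$. The right side also bounds $\bar L$ for the pooled SCIs, with probability tending to one. Now apply Lemma \ref{A3}, and in case (i) let $\eps\to0$.
\end{proof}

\begin{remark}
Case (i) includes the gamma, Weibull and lognormal distributions. If $H$ has a finite upper endpoint $\bar\sigma$, then $-\log\psi(v)\sim v/\bar\sigma$, so $t(k)\sim\bar\sigma\log k$. For a gamma distribution with scale $\tau$, Laplace's method gives $-\log\psi(v)\sim2\sqrt{v/\tau}$, so $t(k)\sim\tau(\log k)^2/4$. If $H$ is a point mass, then $\ell_k$ is the optimum for a \emph{known common} scale. So protection against arbitrary unequal scales costs nothing to first order when the scales are in fact equal, even with two observed lifetimes per sample.
\end{remark}

\subsection{Volume of the bootstrap and fiducial SCIs}
For a common design, all the SCIs for differences of means in \cite{pp} have the form
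\begin{equation}\label{stud}
\delta_i-\delta_l\pm Q\,T_{il},\qquad\delta_i=X_i+\omega V_i,\qquad T_{il}=(V_i^2+V_l^2)^{1/2}\ \text{ or }\ \max(V_i,V_l).
\end{equation}
The constant $\omega$ corresponds to the unbiased or the maximum likelihood estimator. The critical value $Q$ is computed from the data.

\begin{theorem}\label{T7}
Suppose that $\int|\log\sigma|H(d\sigma)<\infty$. For every $\eps>0$ there is $c>0$ such that, for all large $k$, all $\theta$ and every statistic $Q\geq0$, the SCIs \eqref{stud} satisfy
\[
\Pp_{\theta,H}(\text{coverage and }\bar L<ck^{1/m})\le\eps .
\]
\end{theorem}
\begin{proof}
Let $I$ and $J$ be the indices of the two smallest $G_i$. Then $G_I$ and $G_J$ are $O_P(k^{-1/m})$, while $(\sigma_I,Z_I,\sigma_J,Z_J)$ has the law of $(\sigma_1,Z_1,\sigma_2,Z_2)$. Hence $T_{IJ}=O_P(k^{-1/m})$. The error of $\delta_I-\delta_J$ is $W_I-W_J+o_P(1)$, and $W_I-W_J$ has a fixed continuous law. So for some $c'>0$, outside an event of probability $\eps/2$, coverage of this one pair forces $Q\ge c'k^{1/m}$. Since $T_{il}\ge(V_iV_l)^{1/2}$, we have $\bar L\ge2Q(\prod_iV_i)^{1/k}$. The last factor converges in probability to a positive constant.
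\end{proof}

Recall that $t(k)=o(k^{1/m})$. So for every $H$ satisfying \eqref{H}, the SCIs \eqref{stud} can cover only by being longer than the pooled SCIs by an unbounded factor. A better calibration of $Q$ cannot remove this loss.

\begin{remark}
We have not determined the optimal constant in Theorem \ref{T6}(ii). The convergence in (i) can be slow, since the leading term may grow only like $\log k$, and we make no numerical claims for moderate $k$. For fixed $k$ and large samples, the pooled SCIs can be longer than bootstrap SCIs by a constant factor. By \eqref{AB}, they always lie inside the SCIs of level $1-\alpha/2$ obtained from the $k$ exact one-sample pivots and Bonferroni's inequality.
\end{remark}

\section{SCIs for normal means with unequal variances}\label{IV}
In this section the $i$-th sample consists of $n_i\ge2$ uncensored normal observations with mean $\theta_i$ and variance $\sigma_i/2$. Let $X_i$ be the sample mean and $V_i$ the residual sum of squares. Then $V_i=\sigma_iG_i$ with $m_i=(n_i-1)/2$, and $V_i$ is independent of $W_i=X_i-\theta_i$. In \eqref{SCI}, take $A_i=B_i$ to be the smaller of
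\[
\big\{D_i\big(\alpha/(2k)\big)/n_i\big\}^{1/2}
\]
and the half-length of Student's interval of level $1-\alpha/(2k)$.

\begin{theorem}\label{T8}
These SCIs have coverage at least $1-\alpha$ for all $k$, sample sizes, means and variances. For a fixed common sample size $n$, Theorems \ref{T4} and \ref{T5} hold with $\Lambda(y)=4\{t(y)/n\}^{1/2}$. Theorem \ref{T6} holds with $\ell_k\sim4\{t(k)/n\}^{1/2}$ in case (i), and with $\ell_k\asymp k^{1/(n-1+2\beta)}$ in case (ii).
\end{theorem}
\begin{proof}
The proofs of Theorem \ref{T1} and of the lemmas apply to every real $m>0$. For $x\ge0$ and $\eps'>0$, the normal tail bounds
\[
\Pp(|W_i|>x)\le e^{-n_ix^2/\sigma_i},\qquad\Pp(W_i>x)=\Pp(W_i<-x)\ge c_{\eps'}\,e^{-(1+\eps')n_ix^2/\sigma_i}
\]
take the place of \eqref{tail}. The first bound and Theorem \ref{T1} give the coverage.

In the proof of Theorem \ref{T4}, \eqref{up1} now holds with $C_1=2/\alpha$ and $d_k(y)=2\{\Phi_k(C_1y)/n\}^{1/2}$. Student's interval gives $\xi_{i^*}=O_P(\log k)$. The rest of that proof is unchanged.

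In the proof of Theorem \ref{T5}, take $\eps'=\eps/2$ and
\[
x_y^2=\frac{t(k/y^3)-1}{(1+\eps')n},\qquad\pi=c_{\eps'}\,y^2/k .
\]
Call $i$ low if $W_i<-x_y$, and define $\Gamma_y$ by $h_{il}\le2x_y$. As in \eqref{post}, an index with $U_i\ge1/y$ is high with conditional probability at least $\pi$, and likewise low. So $f(y)$ now bounds the proportion of pairs with $L_{il}\le4x_y$. The conditional density of $W_i-W_l$ is at most $(n/\min_j\sigma_j)^{1/2}$, which again excludes lengths below a fixed negative power of $k$. The rest of that proof, and the proof of Theorem \ref{T6}, are unchanged.
\end{proof}

\begin{remark}
If all the variances equal $\tau^2$, then $\ell_k\sim4\tau\{2(\log k)/n\}^{1/2}$. This is the asymptotic length of Tukey's intervals with known variance. The pooled SCIs attain it already for $n=2$, while remaining valid for arbitrary variances.
\end{remark}

\appendix
\section{Appendix}
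Part (i) of the first lemma is the usual switching relation for the Grenander estimator. Part (iv) is a version of Lemma 2 of Soloff et al.\ \cite{sxf}, who used it to control the local false discovery rate at a fixed slope. The additional step in Theorem \ref{T1} is that the slopes may be estimated from the same data.

\begin{lemma}\label{A1}
Let $S\subset(0,\infty)$ be finite and let $u,\lambda>0$.
\begin{itemize}
\item[(i)] $g_S(u)\ge\lambda$ if and only if $a_S(\lambda)\ge u$.
\item[(ii)] $a_S\le b_S$, and both functions are nonincreasing.
\item[(iii)] Let $S'=S\cup\{x\}$ with $x\notin S$. Then $a_{S'}\ge a_S$ and $g_{S'}\ge g_S$. If $x>a_{S'}(\lambda)$, then $a_S(\lambda)=a_{S'}(\lambda)$.
\item[(iv)] The set $\{x\in(0,b_S(\lambda))\setminus S: a_{S\cup\{x\}}(\lambda)=x\}$ has Lebesgue measure at least $1/\lambda$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The point $a_S(\lambda)$ is the last point where the support line of slope $\lambda$ touches the concave majorant. The left derivative of the majorant is at least $\lambda$ up to this point and smaller afterwards.

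(ii) Clearly $a_S\le b_S$, and $a_S$ is nonincreasing by (i). Let $0<\lambda'<\lambda$, $b=b_S(\lambda)$ and $a'=a_S(\lambda')$. If $a'\ge b$, then $b_S(\lambda')\ge b$. Otherwise $F_S(b)+1-F_S(a')\ge\lambda(b-a')\ge\lambda'(b-a')$, which again gives $b_S(\lambda')\ge b$.

(iii) The function $F_{S'}-F_S=\mathbf 1_{[x,\infty)}$ is nondecreasing, so adding it cannot move the last maximizer to the left. The inequality for $g$ follows from (i). If $x>a_{S'}(\lambda)$, removing $x$ lowers the function only to the right of its last maximizer, which therefore stays in place.

(iv) Put $\varphi(x)=\max_{z\ge x}\{F_S(z)-\lambda z\}$. This function is continuous and piecewise linear, with slopes $0$ and $-\lambda$. Moreover $\varphi(0)=M_S(\lambda)$ and $\varphi(b_S(\lambda))=M_S(\lambda)-1$. So the set of $x\in(0,b_S(\lambda))\setminus S$ with $\varphi'(x)=-\lambda$ has measure $1/\lambda$. For such $x$, the maximum defining $\varphi(x)$ is attained only at $x$, and $\varphi(x)+1>M_S(\lambda)$. Hence $x$ is the unique maximizer of $F_{S\cup\{x\}}(z)-\lambda z$.
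\end{proof}

\begin{lemma}\label{A2}
Let $U_1,\dots,U_k$ be independent positive random variables with densities $p_1,\dots,p_k$, and let $\rho_i=k/g_i(U_i)$.
\begin{itemize}
\item[(i)] Almost surely, $\#\{i:U_i\le z,\ \rho_i>y\}\le1+kz/y$ for all $y,z>0$.
\item[(ii)] Suppose that $\sum_ip_i(u)\le\lambda/4$ for all $u>x$, where $x\geq0$. Then, for every integer $R\ge1$,
\[
\Pp\big(\max_ib_i(\lambda)>x+R/\lambda\big)\le4(2/3)^R .
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) Put $\lambda=k/y$. If the set is not empty, let $i$ be its member with the smallest $U_i$. By Lemma \ref{A1}(i), $a_i(\lambda)<U_i$. So the other members have their $U_j$ in $(a_i(\lambda),z]$. Since $a_i(\lambda)$ is a maximizer, $F_i(z)-F_i(a_i(\lambda))\le\lambda z$.

(ii) Suppose that $b=b_i(\lambda)$ satisfies $j<\lambda(b-x)\le j+1$ for an integer $j\ge R$. By the definition of $b_i$, we have $F_i(b)-F_i(x)\ge\lambda(b-x)-1>j-1$. Hence $J_j\ge j$, where $J_j$ is the number of $U_1,\dots,U_k$ in $(x,x+(j+1)/\lambda]$. This count does not depend on $i$, and $\E2^{J_j}\le\exp(\E J_j)\le e^{(j+1)/4}$. The probability in question is therefore at most $\sum_{j\ge R}2^{-j}e^{(j+1)/4}\le4(2/3)^R$.
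\end{proof}

\begin{lemma}\label{A3}
Under the tail condition of Theorem \ref{T6}(i), $t(cy)/t(y)\to1$ as $y\to\infty$ for every $c>0$. Under that of Theorem \ref{T6}(ii), $t(y)\asymp y^{1/(m+\beta)}$.
\end{lemma}
\begin{proof}
Fix $M>0$. In the integral $\int\sigma^{-m}e^{-v/\sigma}H(d\sigma)$, the range $\sigma>v/M$ contributes at most $(M/v)^m\bar H(v/M)$. The range $v/(2M)<\sigma\le v/M$ contributes at least $(M/v)^me^{-2M}\{\bar H(v/(2M))-\bar H(v/M)\}$. In case (i) the first range is thus negligible as $v\to\infty$. It follows that
\[
\limsup_{v\to\infty}\psi((1+\eps)v)/\psi(v)\le e^{-\eps M}\qquad\text{for every }\eps>0 .
\]
As $M$ is arbitrary, the limit is zero. Hence $t(cy)\le(1+\eps)t(y)$ for each $c>1$ and all large $y$, which proves the first statement.

In case (ii), $\bar H(x)\le Cx^{-\beta}$ for all $x>0$. If $E$ is a standard exponential variable, then
\[
v^m\psi(v)\le C\int e^{-v/(2\sigma)}H(d\sigma)=C\,\E\bar H\big(v/(2E)\big)\le Cv^{-\beta}.
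\]
For a large fixed $M$, the mass $H((v,Mv])$ is of order $v^{-\beta}$, which gives the matching lower bound. So $\psi(v)\asymp v^{-m-\beta}$, and the second statement follows.
\end{proof}

\end{document}
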